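# Each Switch Halves the Regret: MNL-Bandits under Inventory and Limited Switches Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer sells $N$ products, made from $K$ resources, to $T$ customers who follow an unknown Multinomial Logit (MNL) model. The assortment may be changed at most $L$ times. Existing guarantees require $L$ to grow at least linearly in $N$ or $K$. We show that $O(\log T)$ switches give near-optimal regret, whatever the number of resources and the inventory levels. We also determine the value of each switch. Let $M=\min\{N,K\}$ be at least a constant times $\log^2T$. If the preference weights are bounded above and away from zero, and $N\le T^{1/2-\gamma}$ for a fixed $\gamma>0$, the minimax regret is
$$\tilde\Theta\big(\min\{T,\ \sqrt T+MT\,2^{-L}\}\big).$$
If the weights may be arbitrarily small, $K\ge N$ and $N\le T^{1-\gamma}$, the same formula holds with $\sqrt{NT}$ in place of $\sqrt T$. In contrast, a known mixture of two MNL models can require $\Omega(N)$ switches to avoid linear regret.

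## 1 Introduction

Changing an assortment is costly, yet a retailer has two reasons to do it. One is to learn what customers prefer. The other is to ration inventory, since the best use of limited stock generally mixes several assortments. Zhang, Yang, Wu and Zhang (2022) combined the two in an MNL-bandit with a hard switching budget, and asked how the regret depends on that budget. They state a bound of $\tilde O(T^{1-\alpha/2})$ for $O(T^\alpha)$ switches, and their policy needs $L\ge N+K+1$.

A budget of order $K$ looks unavoidable, because an optimal mixture can need $K+1$ assortments even when preferences are known. A store with a thousand separately stocked products would then need about a thousand changes. This paper shows that a logarithmic number is enough.

The reason is as follows. Measure time by the number of customers who buy nothing. On this clock, an offered product sells at a rate that does not depend on the other offered products. Cut the clock into blocks of relative lengths $1/2,1/4,1/8,\dots$, and offer each product in the blocks given by the binary digits of its desired exposure. Then $m$ assortments control all products at once, to precision $2^{-m}$.

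Three difficulties stand between this observation and a sharp theorem. Sales are random, and one overshoot ends the selling season. Preferences must be learned with very few additional switches, even when products have very different inventories. Finally, a lower bound must cover policies that choose their switching times after seeing sales.

### 1.1 Literature Review

**Assortment optimization with known preferences.** Gallego, Ratliff and Shebalov (2015) give the sales-based linear program that we use. Its standard implementation uses up to $N+1$ nested assortments. Chen, Liu, Wang and Zhou (2024) and Li, Wang and Zhang (2026) analyze re-solving policies, which have no switching budget.

**MNL-bandits with inventory.** Cheung and Simchi-Levi (2017) obtain $\tilde O(\sqrt T)$ regret, with polynomial dependence on $N$. Aznag, Goyal and Perivier (2021) obtain $\tilde O(N+\sqrt{NT})$ for large per-product inventories, with an extra term for small ones. Both papers allow restrictions on assortments, and neither limits switches. Without inventory, Chen, Wang and Zhou (2018) obtain regret independent of $N$.

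**Limited switches.** Dong, Li, Zhang and Zhou (2020) show that $\Theta(N\log\log T)$ switches are necessary and sufficient for MNL-bandits with a cardinality constraint and no inventory. For bandits with knapsacks and $A$ arms, Simchi-Levi, Xu and Zhao (2019) find the regret exponent $1/(2-2^{-\nu})$, where $\nu=\lfloor(L-K-1)/(A-1)\rfloor$. They also show that regret is linear when the budget cannot cover the support of an optimal mixture. Their rates treat the dimensions as fixed. Our results are consistent with theirs: under MNL, the coefficient of that linear term is exponentially small in $L$.

**Techniques.** We use the no-purchase epochs of Agrawal, Avadhanula, Goyal and Zeevi (2019). Our phase lengths adapt the grids of Cesa-Bianchi, Dekel and Shamir (2013) and Perchet et al. (2016). Exploring within a set of near-optimal plans follows Badanidiyuru, Kleinberg and Slivkins (2013) and Simchi-Levi et al. (2019). Logarithmic barriers are a known exploration device (for example, Foster et al., 2020). Expanding in a base slightly below two to absorb errors is the idea of the $\beta$-encoders of Daubechies et al. (2006).

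### 1.2 Our contributions

- We give a policy whose regret decays like $2^{-L}$ until it reaches the statistical error (Theorem 2). The bound does not depend on the inventory levels and needs no nondegeneracy assumption.
- We prove that the base $2$ and the factor $MT$ are optimal up to logarithmic factors, even with known preferences (Theorem 3).
- We obtain the minimax regret in two regimes with many resources (Theorem 5). In the model of Zhang et al. (2022), the number of switches needed for $\tilde O(\sqrt T)$ regret is then $\log_2M+\frac12\log_2T\pm O(\log\log T)$.
- We show that the phenomenon fails for a mixture of two MNL models (Theorem 6).

## 2 Problem Formulation

There are $N\ge1$ products, $K\ge1$ resources and $T\ge\max\{N,2\}$ periods. Resource $k$ has inventory $C(k)>0$. A sale of product $i$ earns $r_i\in[0,1]$ and uses $a(i,k)\in[0,1]$ units of resource $k$. In period $t$, the retailer offers any set $S_t\subseteq[N]$. The customer chooses $I_t\in S_t\cup\{0\}$ with probabilities
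$$\varphi(i,S)=\frac{v_i}{1+\sum_{j\in S}v_j}\quad(i\in S),\qquad \varphi(0,S)=\frac1{1+\sum_{j\in S}v_j}.$$
Here $0$ means no purchase, and $\varphi(i,S)=0$ for products outside $S$. Selling ends when a resource is used up or a request cannot be supplied. An unsupplied request earns nothing.

The retailer knows everything except $v$, and knows that $v_i\in[v_{\min},R]$, where $0\le v_{\min}\le1\le R$. Zhang et al. (2022) take $v_{\min}=1/R$. Write
$$M=\min\{N,K\},\qquad D=\min\{N,1/v_{\min}\},\qquad \ell=\lceil\log_2T\rceil,$$
with $D=N$ when $v_{\min}=0$.

**Limited switches.** On every sample path, $S_t\ne S_{t+1}$ may occur at most $L$ times before selling ends.

**Regret minimization.** Let $\mathrm{OPT}$ be the maximum of $T\sum_Sy(S)\sum_ir_i\varphi(i,S)$ over distributions $y$ on assortments that satisfy
$$T\sum_Sy(S)\sum_ia(i,k)\varphi(i,S)\le C(k)\quad\text{for all }k.$$
The regret $\mathrm{Reg}$ is $\mathrm{OPT}$ minus the revenue collected. Note that $\mathrm{Reg}\le\mathrm{OPT}\le T$.

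**Plans.** A *plan* $x=(z,q)$ consists of a number $z$ of no-purchases and a sales quota $q_i$ for each product. Define
$$X=\Big\{(z,q)\in\mathbb R_+^{1+N}:\ z+\sum_iq_i\le T,\ \ \sum_ia(i,k)q_i\le C(k)\ \ \forall k\Big\},$$
$$f_u(z,q)=\sum_ir_i\min\{q_i,u_iz\}.$$
The function $f_u$ is concave in the plan and nondecreasing in $u$.

**Lemma 1 (Sales-based LP; Gallego et al., 2015).** *We have $\mathrm{OPT}=\max_Xf_v$. The maximum is attained at a plan $x^*=(z^*,q^*)$ with $q_i^*\le v_iz^*$ for all $i$.*

## 3 Probe-and-Halve Policy

An *epoch* offers one assortment repeatedly until a customer buys nothing. The policy takes an integer parameter $\rho\ge2$ and sets
$$\epsilon=\frac1{4\ell},\qquad \Lambda=4R\ln(4NT^3),\qquad H=\frac{16\Lambda}{\epsilon^2},\qquad G=16\rho H,$$
$$\Delta=400\big(\sqrt{D\Lambda T}+\rho^2NG\big),\qquad \theta=\Delta/T,$$
$$h=1+\lceil\log_\rho T\rceil,\qquad J_0=h+\lceil\log_2\ell\rceil,\qquad L_0=hJ_0.$$
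The quantity $\Delta$ is the target accuracy, and $L_0$ is the number of switches reserved for learning. Learning phase $j$ may use a fraction $\alpha_j$ of a plan, where
$$\alpha_1=\theta,\qquad \alpha_{j+1}=\min\{\rho\alpha_j,\sqrt{\alpha_j}\},\qquad \Delta_j=\Delta/\alpha_j.$$
When $\theta\le1/4$, let $J$ be the last index with $\alpha_J\le1/4$. The policy keeps a vector $u$ of lower estimates of $v$, which never decreases.

> **Algorithm 1: Probe-and-Halve**
>
> 1. If $\theta>1/4$ or $L<L_0$, go to step 5. Otherwise set $u=0$.
> 2. For $j=1,\dots,J$, let $x^j$ maximize $N\ln z+\sum_i\ln q_i$ over
> $$X_j=\{x\in X:\ f_u(x)\ge\max\nolimits_Xf_u-\Delta_j\},$$
> and run Probe$(\alpha_jx^j)$.
> 3. Let $g=(g_0,g_1,\dots,g_N)$ count the no-purchases and the sales so far. Find an optimal vertex $(z,q)$ of
> $$\max\Big\{\sum_ir_iq_i:\ z\ge0,\ \ 0\le q_i\le u_iz\ \ \forall i,\ \ g+(z,q)\in(1-\theta)X\Big\}.\tag{1}$$
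> If (1) is infeasible, go to step 5.
> 4. Run Halve$(z,q,m)$ with $m=\min\{L-L_0,\ell\}$.
> 5. Offer the empty assortment until the end.

The set $X_j$ is compact and convex. It contains a strictly positive plan, obtained by mixing a maximizer of $f_u$ with a small multiple of a positive plan. Thus $x^j$ exists and is strictly positive.

> **Algorithm 2: Probe$(Z,Q)$**
>
> 1. Set $n=\lfloor Z/16\rfloor$ and $S=\{i:Q_i>G\}$. If $n=0$, return.
> 2. Let $t_1<\dots<t_p=n$ be the distinct values of $\min\{\rho^b,n\}$ for $b=0,1,\dots$.
> 3. Offer $S$ for $n$ epochs, and let $Y_i$ count the sales of $i$ in this call. After epoch $t_b$, for each $b<p$, remove from $S$ every $i$ with $Y_it_{b+1}/t_b>Q_i/4$.
> 4. For each $i$ with $Y_i\ge H$, set $u_i\leftarrow\max\{u_i,(\sqrt{Y_i}-\sqrt\Lambda)^2/n_i\}$. Here $n_i$ is the number of epochs of this call in which $i$ was offered.

> **Algorithm 3: Halve$(z,q,m)$**
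>
> 1. Set $W_0=\lfloor z+\min\{z,\Delta\}\rfloor$, $\beta=\frac12+\epsilon$ and $\lambda=\frac{1+\epsilon}{1-\epsilon}$. Let $Y_i$ count the sales of $i$ in this call.
> 2. For $b=1,\dots,m$, set $W_b=\lceil\beta W_{b-1}\rceil$ and $w_b=W_{b-1}-W_b$. Form the set
> $$\{i:\ q_i-Y_i\ge\lambda u_iw_b+H\}$$
> and offer it, unchanged, for $w_b$ epochs.

**Theorem 1 (Limited switches).** *Algorithm 1 makes at most $L$ switches on every sample path.*

Indeed, each probe uses at most $h$ blocks of constant assortment, and $J\le J_0$ by Fact 2 in Appendix A. So at most $L_0+m\le L$ blocks precede the final empty assortment.

**Theorem 2 (Regret bound).** *For every instance and every $L\ge0$, with probability at least $1-1/T$,*
$$\mathrm{Reg}\le(3J_0+10)\,\Delta+8RMT\,2^{L_0-L}.$$
*The expected regret exceeds this bound by at most $1$.*

Fix $\gamma\in(0,1)$ and take $\rho=\lceil T^{\gamma/3}\rceil$. Then $h\le2+3/\gamma$, so $L_0=O_\gamma(\log\log T)$ and $2^{L_0}$ is polylogarithmic in $T$. From now on, $\tilde O$ and $\tilde\Theta$ hide constants and powers of $\log T$ that depend only on $\gamma$ and $R$.

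**Corollary 1.** *For every fixed $\gamma\in(0,1)$, all inventories and all $L$,*
$$\mathbb E\,\mathrm{Reg}=\tilde O\big(\sqrt{DT}+NT^\gamma+MT\,2^{-L}\big).$$

The last term is at most $\sqrt T$ once $L\ge\frac32\log_2T$, whatever the value of $K$.

**Remark.** The choice $\rho=2$ gives regret $\tilde O(\sqrt{DT}+N)$ with $O(\log^2T)$ switches. For any $\rho$, the policy solves only $O(J_0)$ convex programs, each with $O(N)$ variables and $O(N+K)$ linear constraints.

## 4 Regret Analysis

We analyze the *unstopped run*, in which steps 1–4 ignore the horizon and stock-outs. We show at the end that it agrees with the real run with high probability. The unstopped run has at most $T$ epochs: the probes use at most $T/32$, and (1) gives $g_0+z+\Delta\le T$. The lemmas below are proved in Appendix B.

For each product, list in order the epochs in which it is offered. Let $\mathcal A$ be the event that, for every $i$ and every $n$ consecutive entries of its list, the sales $Y$ of $i$ in those epochs satisfy
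$$\big|\sqrt Y-\sqrt{nv_i}\big|\le\sqrt\Lambda.\tag{2}$$

**Lemma 2 (Event $\mathcal A$).** *$\mathbb P(\mathcal A)\ge1-1/T$.*

The remaining lemmas hold on $\mathcal A$.

**Lemma 3 (Parameter bound).** *If product $i$ sells $Y\ge H$ units in $n$ epochs of a probe, then $\hat u=(\sqrt Y-\sqrt\Lambda)^2/n$ satisfies*
$$v_i\ge\hat u\ge\max\Big\{\big(1-4\sqrt{\Lambda/Y}\big)v_i,\ \ v_i-4\sqrt{\Lambda v_i/n},\ \ \frac Y{2n}\Big\}.$$
*In particular, at all times either $u_i=0$ or $(1-\epsilon)v_i\le u_i\le v_i$.*

**Lemma 4 (One probe).** *Probe$(Z,Q)$ sells $Y_i\le Q_i$ units of each product. From its end onward, each product has at least one of the following types.*

- *Negligible: $\min\{Q_i,v_iZ\}\le G$.*
- *Slack: $u_i>0$, $u_iZ\ge2Q_i$ and $u_i\ge(1-\sqrt{G/Q_i})\,v_i$.*
- *Full: $u_i>0$, $u_i\ge v_i-23\sqrt{\Lambda v_i/Z}$ and $Y_i\ge v_in-2\sqrt{\Lambda v_iZ}$, where $n=\lfloor Z/16\rfloor$.*

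A probe has few checkpoints, so it may withdraw a slack product early and estimate it poorly. The next lemma shows that this does little harm. Mixing a small amount of the probed plan into $x^*$ creates spare demand for exactly these products. Their estimation errors then enter only through their squares.

**Lemma 5 (Progress).** *For $j=1,\dots,J+1$, after $j-1$ probes there is a plan $\bar x\in X$ with*
$$\bar x\ge x^*/2\ \text{ coordinatewise},\qquad f_u(\bar x)\ge\mathrm{OPT}-\Delta_j.$$
*Moreover, for $j\le J$, we have $f_u(x^j)\ge\mathrm{OPT}-2\Delta_j$ from that time onward.*

**Lemma 6 (The cost of learning).** *Program (1) is feasible, and its solution satisfies*
$$\sum_ir_i(g_i+q_i)\ge\mathrm{OPT}-(3J+7)\Delta.$$

**Lemma 7 (Halving).** *The sales in step 4 satisfy $Y_i\le q_i$ for all $i$, and*
$$\sum_i(q_i-Y_i)\le8RMT\,2^{-m}+2\Delta.$$

*Proof of Theorem 2.* If $\theta>1/4$ or $L<L_0$, the bound exceeds $T$. Otherwise work on $\mathcal A$. By Lemma 7, the final counts of the unstopped run are at most $g+(z+\Delta,q)$. By (1), this run serves at most $T$ customers and uses at most $(1-\theta)C(k)$ of each resource. It therefore agrees with the real run.

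Lemmas 6 and 7 give $\mathrm{Reg}\le(3J+9)\Delta+8RMT2^{-m}$. Either $m=L-L_0$, or $m=\ell$ and the last term is at most $8RN\le\Delta$. The bound in expectation follows from $\mathrm{Reg}\le T$. ∎

## 5 Lower Bounds

Below, $c>0$ is a sufficiently small absolute constant and $c'$ is a sufficiently large one. The lower bounds hold even if the retailer knows the preferences. In the instances, each constrained product has its own resource and an integer inventory. Theorems 3, 4 and 6 are proved in Appendix C.

**Theorem 3 (The cost of few switches).** *Suppose $c'\ell^2\le M\le T/(c'\ell^6)$. For every $L$, there is an instance with all $v_i=1$ on which every policy with at most $L$ switches has*
$$\mathbb E\,\mathrm{Reg}\ge\frac c{\ell^3}\min\{T,\ MT\,2^{-L}\}-M.$$

Half of the constrained products have inventories proportional to $1,\frac12,\frac13,\dots$. Selling these nearly out takes about $\log_2M$ long blocks. The other half have small random inventories. Only short blocks can serve them, and each short block supplies at most one bit of precision.

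**Theorem 4 (The cost of randomness).** *Let $d$ be a positive integer with $d\le\min\{M,1/v_{\min},T/c'\}$. There is an instance on which every policy, with any number of switches, has $\mathbb E\,\mathrm{Reg}\ge c\sqrt{dT}$.*

Define the minimax regret as $\mathcal R^*=\sup_{r,a,C}\inf_\pi\sup_v\mathbb E\,\mathrm{Reg}$, where $\pi$ ranges over policies with at most $L$ switches.

**Theorem 5 (Minimax regret).** *Fix $\gamma\in(0,1/2)$ and $R\ge1$. Let $T$ be sufficiently large and $M\ge c'\ell^2$. The following hold uniformly in $L\ge0$.*

*(a) If $v_{\min}=1/R$ and $N\le T^{1/2-\gamma}$, then*
$$\mathcal R^*=\tilde\Theta\big(\min\{T,\ \sqrt T+MT\,2^{-L}\}\big).$$

*(b) If $v_{\min}=0$, $K\ge N$ and $N\le T^{1-\gamma}$, then*
$$\mathcal R^*=\tilde\Theta\big(\min\{T,\ \sqrt{NT}+NT\,2^{-L}\}\big).$$

*Proof.* For the upper bounds, use Corollary 1 and $\mathrm{Reg}\le T$. In (a), $D\le R$ and $NT^\gamma\le\sqrt T$. In (b), apply the corollary with $\gamma/2$ and note that $NT^{\gamma/2}\le\sqrt{NT}$.

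For the lower bounds, combine Theorem 3 with Theorem 4, taking $d=1$ in (a) and $d=N$ in (b). In both cases $M\le\sqrt{dT}\le\mathcal R^*/c$, so the term $-M$ in Theorem 3 costs only a constant factor. ∎

The number of switches needed to reach the unrestricted rate is therefore $\log_2(M\sqrt T)\pm O(\log\log T)$ in case (a), and $\frac12\log_2(NT)\pm O(\log\log T)$ in case (b).

Our policy relies on all customers sharing one no-purchase clock. With two unobserved segments, no comparable guarantee is possible.

**Theorem 6 (Mixtures).** *Let $K=N-1\ge2$, and let $T$ be a multiple of $12K$. There is an instance whose choice model is a known equal mixture of two MNL models, such that every policy with $L+1\le K/2$ has $\mathbb E\,\mathrm{Reg}\ge T/432$.*

## 6 Conclusion

With many resources, each additional switch halves the minimax regret of the MNL-bandit, up to an overall polylogarithmic factor, until the square-root rate is reached. Learning takes $O(\log\log T)$ switches. The remaining $\Theta(\log T)$ switches are needed to ration inventory, even when preferences are known.

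The upper bound holds for all instances, but we prove that it is tight only in the regimes of Theorem 5. We have not optimized the logarithmic factors. As in Zhang et al. (2022), every assortment is allowed and no-purchases are observed, and the policy uses both assumptions.

## A Basic Facts

**Fact 1.** *For every $i$, $\sqrt{\Lambda v_iT}\le\frac\Delta{400}\big(v_i+\frac1N\big)$.*

*Proof.* It suffices to show that $\sqrt{v_i}\le\sqrt D\,(v_i+1/N)$. If $v_i\ge1/D$, then $\sqrt{v_i}\le\sqrt D\,v_i$. Otherwise $v_{\min}<1/D$, so $D=N$ and $\sqrt{v_i}\le\sqrt D/N$. ∎

**Fact 2.** *Suppose $\theta\le1/4$. Then $\Delta_1=T$, $\Delta_{j+1}=\max\{\Delta_j/\rho,\ \Delta/\sqrt{\alpha_j}\}$, and*
$$J\le J_0,\qquad \Delta_{J+1}\le4\Delta,\qquad \sum_{j=1}^J\alpha_j\le\tfrac12,\qquad \sum_{j=1}^J\sqrt{\alpha_j}\le2.$$

*Proof.* The two identities follow from the definitions. For $j\le J$ we have $\alpha_{j+1}\ge2\alpha_j$, which bounds both sums by geometric series. Also $1/4<\alpha_{J+1}\le1/2$, which bounds $\Delta_{J+1}$.

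Since $\alpha_1\ge1/T$, at most $\log_\rho T$ of the $J$ steps multiply $\alpha_j$ by $\rho$. Each other step halves $\log_2(1/\alpha_j)$, which decreases and stays in $[1,\ell]$. There are at most $\log_2\ell$ such steps. ∎

**Fact 3 (Stream representation).** *Take an i.i.d. stream of symbols in $\{0,1,\dots,N\}$, with probabilities proportional to $1,v_1,\dots,v_N$. A customer offered $S$ reads the stream up to the next symbol in $S\cup\{0\}$ and chooses that symbol. This generates the MNL model under any policy.*

*Proof.* The unread part of the stream is i.i.d. and independent of the past. Its first symbol in $S\cup\{0\}$ has law $\varphi(\cdot,S)$. ∎

## B Proofs of the Upper Bound

### B.1 Proof of Lemma 1

Given a feasible $y$, set $z=T\sum_Sy(S)\varphi(0,S)$ and $q_i=T\sum_Sy(S)\varphi(i,S)$. Then $(z,q)\in X$, $q_i\le v_iz$, and the objective values agree.

Conversely, take a plan in $X$ and replace each $q_i$ by $\min\{q_i,v_iz\}$. This preserves feasibility and $f_v$. For $t\in[0,z]$, give the set $S(t)=\{i:q_i>v_it\}$ the mass $(1+\sum_{i\in S(t)}v_i)\,dt/T$. The total mass is $(z+\sum_iq_i)/T\le1$. Put the rest on the empty set. The resulting $y$ satisfies $T\sum_Sy(S)\varphi(i,S)=q_i$ for all $i$. ∎

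### B.2 Proof of Lemma 2

By Fact 3, the sales of $i$ in an epoch in which it is offered are geometric with mean $v_i$, conditionally on the past (see also Agrawal et al., 2019). Extend the list of these counts to length $T$ with independent copies. The resulting sequence is i.i.d.

A sum $Y$ of $n$ such variables can be generated by drawing $\Gamma\sim\mathrm{Gamma}(n,1)$ and then $Y\sim\mathrm{Poisson}(v_i\Gamma)$. The Chernoff exponents of the Poisson and Gamma laws satisfy
$$y\ln\frac y\mu-y+\mu\ge(\sqrt y-\sqrt\mu)^2,\qquad y-n-n\ln\frac yn\ge(\sqrt y-\sqrt n)^2,$$
because $2(1-x^{-1/2})\le\ln x\le2(\sqrt x-1)$. So, except with probability $4e^{-t^2}$, both $|\sqrt Y-\sqrt{v_i\Gamma}|$ and $|\sqrt\Gamma-\sqrt n|$ are at most $t$. In that case $|\sqrt Y-\sqrt{nv_i}|\le2\sqrt R\,t$. Take $t^2=\ln(4NT^3)$ and a union bound over at most $NT^2$ pairs of a product and an interval. ∎

We record the following consequences of (2):
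$$Y\le(1+\epsilon)nv_i+H,\qquad Y\ge nv_i-2\sqrt{\Lambda nv_i}\ge(1-\epsilon)nv_i-H.\tag{3}$$

### B.3 Proof of Lemma 3

By (2), $\sqrt Y-\sqrt\Lambda\le\sqrt{nv_i}\le\sqrt Y+\sqrt\Lambda$. Hence $0\le\sqrt{v_i}-\sqrt{\hat u}\le2\sqrt{\Lambda/n}$, which gives $0\le v_i-\hat u\le4\sqrt{\Lambda v_i/n}$.

Put $t=\sqrt{\Lambda/Y}$, so that $t\le\epsilon/4\le1/16$. Then
$$\frac{\hat u}{v_i}\ge\Big(\frac{1-t}{1+t}\Big)^2\ge1-4t\ge1-\epsilon,\qquad \hat u=(1-t)^2\,\frac Yn\ge\frac Y{2n}.\qquad∎$$

### B.4 Proof of Lemma 4

A product with $Q_i\le G$ is never offered and is negligible. Suppose $Q_i>G$, and write $Y_i(t)$ for its sales in the first $t$ epochs of the probe.

**Quota.** We have $Y_i(1)\le(\sqrt R+\sqrt\Lambda)^2\le G$. If $i$ is kept at checkpoint $t_b$, two applications of (2) give
$$\sqrt{Y_i(t_{b+1})}\le\sqrt{\frac{t_{b+1}}{t_b}}\Big(\sqrt{Y_i(t_b)}+\sqrt\Lambda\Big)+\sqrt\Lambda\le\frac{\sqrt{Q_i}}2+2\sqrt{\rho\Lambda}\le\sqrt{Q_i}.$$

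**Products that are removed.** If $i$ is removed at $t_b$, then $Y_i>Q_i/(4\rho)\ge H$. Lemma 3 gives
$$u_i\ge\frac{Y_i}{2t_b}>\frac{Q_i}{8t_{b+1}}\ge\frac{2Q_i}Z,\qquad 1-\frac{u_i}{v_i}\le8\sqrt{\frac{\rho\Lambda}{Q_i}}\le\sqrt{\frac G{Q_i}}.$$
So $i$ is slack.

**Products that are never removed.** If $Y_i\ge H$, then $n\ge1$, and hence $n\ge Z/32$. Lemma 3 and (3) show that $i$ is full.

If $Y_i<H$, which includes the case $n=0$, then $v_in\le(\sqrt H+\sqrt\Lambda)^2\le\frac32H$. Hence $v_iZ\le16(v_in+R)\le32H\le G$, and $i$ is negligible.

Later increases of $u$ preserve all three types. ∎

### B.5 Proof of Lemma 5

We use induction on $j$. For $j=1$, take $\bar x=x^*$, since $\Delta_1=T$.

Suppose $\bar x=(\bar z,\bar q)$ exists at the start of phase $j\le J$. Write $x^j=(z,q)$ and $\alpha=\alpha_j$. Since $u\le v$,
$$\mathrm{OPT}-\Delta_j\le f_u(\bar x)\le\max\nolimits_Xf_u\le\mathrm{OPT}.$$
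Therefore $\bar x\in X_j$ and $f_u(x^j)\ge\mathrm{OPT}-2\Delta_j$. The last inequality persists as $u$ increases.

First-order optimality of $x^j$ gives $N\bar z/z+\sum_i\bar q_i/q_i\le2N$. As $\bar x\ge x^*/2$, we obtain
$$z^*\le4z,\qquad \sum_i\frac{q_i^*}{q_i}\le4N.\tag{4}$$

From here on, $u$ denotes the estimate after probe $j$. Set
$$\eta=\frac1{8\rho},\qquad s=\frac\Delta{4\sqrt\alpha},\qquad \mu=1-\eta-\frac sT,$$
$$x'=(z',q')=\mu x^*+\eta x^j+\frac sT\,(T,0).$$
Since $\alpha\ge\theta$, we have $s/T\le\sqrt\theta/4\le1/8$. Thus $\mu\ge1/2$, so $x'\in X$ and $x'\ge x^*/2$. It remains to bound $f_u(x')$.

Let $p_i=\min\{q_i,u_iz\}$. Expanding $q_i'$ and $u_iz'$ gives
$$\min\{q_i',u_iz'\}\ge\mu q_i^*+\eta p_i-d_i,$$
where
$$d_i=\Big[(q_i^*-u_iz^*)^+-\eta(u_iz-p_i)-u_is\Big]^+.$$
Assign each product one of its types from Lemma 4, applied with $(Z,Q)=\alpha(z,q)$.

**Negligible products.** Here $d_i\le q_i^*$. If $q_i\le G/\alpha$, then $q_i^*\le(q_i^*/q_i)\,G/\alpha$. If $v_iz\le G/\alpha$, then $q_i^*\le v_iz^*\le4G/\alpha$. By (4), these products contribute at most $8NG/\alpha$ to $\sum_id_i$.

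**Slack products.** Put $\delta_i=1-u_i/v_i$, so that $\delta_i^2\le G/(\alpha q_i)$. Since $q_i^*\le v_iz^*$, we have $(q_i^*-u_iz^*)^+\le\delta_iq_i^*$. Also,
$$u_iz-p_i\ge\frac{u_iz}2\ge\frac{v_iz}4\ge\frac{q_i^*}{16}.$$
Using $(\delta-t)^+\le\delta^2/(4t)$ for $t>0$, we get
$$d_i\le q_i^*\Big(\delta_i-\frac\eta{16}\Big)^+\le\frac{4q_i^*\delta_i^2}\eta\le\frac{32\rho G}\alpha\cdot\frac{q_i^*}{q_i}.$$
By (4), these products contribute at most $128\rho NG/\alpha$.

**Full products.** By (4), $z^*/\sqrt z\le2\sqrt T$. Fact 1 and $u_i\ge v_i/2$ then give
$$(q_i^*-u_iz^*)^+\le(v_i-u_i)z^*\le46\sqrt{\frac{\Lambda v_iT}\alpha}\le\frac s2\Big(v_i+\frac1N\Big)\le u_is+\frac s{2N}.$$
These products contribute at most $s/2$.

Now multiply by $r_i$ and sum. Using $\mathrm{OPT}\le T$ and $\rho^2NG\le\Delta/400$,
$$\mathrm{OPT}-f_u(x')\le\frac32s+2\eta\Delta_j+\frac{132\rho NG}\alpha\le\frac38\cdot\frac\Delta{\sqrt\alpha}+\Big(\frac14+\frac13\Big)\frac{\Delta_j}\rho\le\Delta_{j+1}.\qquad∎$$

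### B.6 Proof of Lemma 6

Let $u$ be the final estimate, and let $\bar x=(\bar z,\bar q)$ be the plan of Lemma 5 for $j=J+1$. Write $(Z^j,Q^j)=\alpha_jx^j$. Let $n^j$ and $Y^j$ be the epochs and sales of probe $j$, so that $g=\sum_j(n^j,Y^j)$. All sums over $j$ run from $1$ to $J$. Put $\alpha_0=1-2\theta-\sum_j\alpha_j\ge0$ and
$$\tilde x=(\tilde z,\tilde q)=\alpha_0\bar x+\sum_j(Z^j-n^j,\ Q^j-Y^j)+(\Delta,0).$$
By Lemma 4, $\tilde x\ge0$. Moreover,
$$g+\tilde x=\alpha_0\bar x+\sum_j\alpha_jx^j+\theta\,(T,0)\in(1-\theta)X.$$
Truncating each $\tilde q_i$ at $u_i\tilde z$ therefore gives a feasible point of (1), with value $f_u(\tilde x)$.

We claim that, for all $i$ and $j$,
$$Y_i^j+u_i(Z^j-n^j)\ge\min\{Q_i^j,u_iZ^j\}-G-e_{ij},\tag{5}$$
where $e_{ij}=2\sqrt{\Lambda v_i\alpha_jT}$ if $u_i>0$, and $e_{ij}=0$ otherwise. There are three cases.

- If $i$ is negligible in probe $j$, the right side is nonpositive.
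- If $i$ is slack, then $u_i(Z^j-n^j)\ge u_iZ^j/2\ge Q_i^j$.
- If $i$ is full, then $Y_i^j\ge u_in^j-e_{ij}$.

Facts 1 and 2 give $\sum_je_{ij}\le u_i\Delta+\Delta/N$, because $u_i\ge v_i/2$ whenever $u_i>0$. Sum (5) over $j$ to bound $g_i+u_i\tilde z$, and recall that $g_i+\tilde q_i=\alpha_0\bar q_i+\sum_jQ_i^j$. This yields
$$g_i+\min\{\tilde q_i,u_i\tilde z\}\ge\alpha_0\min\{\bar q_i,u_i\bar z\}+\sum_j\min\{Q_i^j,u_iZ^j\}-JG-\frac\Delta N.$$
Multiply by $r_i$, sum over $i$, and use Lemma 5 with $\alpha_j\Delta_j=\Delta$:
$$\sum_ir_ig_i+f_u(\tilde x)\ge(1-2\theta)\mathrm{OPT}-4\Delta-2J\Delta-JNG-\Delta\ge\mathrm{OPT}-(3J+7)\Delta.\qquad∎$$

### B.7 Proof of Lemma 7

A product with $q_i=0$ is never offered. Fix a product with $q_i>0$. Then $u_i>0$, so $(1+\epsilon)v_i\le\lambda u_i$. By (3), block $b$ sells at most $\lambda u_iw_b+H$ units of it. The offering rule therefore keeps $Y_i\le q_i$.

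We next show that the final sales satisfy
$$q_i-Y_i\le v_i(W_m+1)+2H+\Delta/N.\tag{6}$$

**The product is omitted from some block.** Let $b$ be the last such block. At its end, the unused quota is less than $\lambda v_iw_b+H$. The product is then offered for $W_b-W_m$ consecutive epochs, and sells at least $(1-\epsilon)v_i(W_b-W_m)-H$ units. Since $W_b\ge\beta W_{b-1}$,
$$\lambda w_b\le\frac{1+\epsilon}{1-\epsilon}\cdot\frac{1-2\epsilon}{1+2\epsilon}\,W_b\le(1-\epsilon)W_b.$$
Thus $q_i-Y_i\le v_iW_m+2H$.

**The product is never omitted.** It is offered for $w=W_0-W_m\le T$ epochs, and $q_i\le v_iz$.

If $z\ge\Delta$, then $w\ge z+\Delta-1-W_m$, while (3) and Fact 1 give $Y_i\ge v_iw-\Delta(v_i+1/N)$. If $z<\Delta$, then $w\ge2z-1-W_m$, while (3) gives $Y_i\ge v_iw/2-H$. Either way, (6) follows.

**Summing over products.** Since $\beta\le3/4$ and $m\le\ell$,
$$W_m+1\le\beta^mW_0+5\le2^{-m}(1+2\epsilon)^\ell\cdot2z+5\le4z\,2^{-m}+5.$$

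Let $F=\{i:0<q_i<u_iz\}$. If $z=0$, then $F$ is empty. If $z>0$, the directions that preserve all active constraints of the forms $q_i=0$ and $q_i=u_iz$ make up a space of dimension $|F|+1$. At most $K+1$ other constraints of (1) are active, and $(z,q)$ is a vertex. Hence $|F|\le K$, and so $|F|\le M$.

For $i\notin F$ with $q_i>0$, we have $v_iz\le2u_iz=2q_i$. Therefore
$$\sum_{i:\,q_i>0}v_iz\le2\sum_iq_i+RMz\le2RMT.$$
Summing (6) over these products gives at most $8RMT2^{-m}+N(5R+2H)+\Delta$. Finally, $N(5R+2H)\le\Delta$. ∎

## C Proofs of the Lower Bounds

In C.1 and C.2, a *stocked* product $i$ has revenue $1$ and uses one unit of its own resource, whose inventory $C(i)$ is a positive integer. All other products have revenue $0$ and weight $1$, and use nothing. Let $Y_i$ denote total sales, so $Y_i\le C(i)$ for stocked products. Choices are generated as in Fact 3.

### C.1 Proof of Theorem 3

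**The instance.** Let $n=\lfloor M/2\rfloor$, $B=T/(8\ell)$ and $s=\lfloor T/(8n)\rfloor\ge T/(16n)$. There are $2n$ stocked products, all of weight $1$.

- The *ladder* products $i=1,\dots,n$ have $C(i)=\lceil B/i\rceil$.
- The $n$ *fine* products have inventories drawn uniformly from $\{1,\dots,s\}$, independently of each other and of the stream.

The total stocked inventory is at most $B(1+\ln n)+n+ns\le T/2$. Lemma 1 with $z=T/2$ gives $\mathrm{OPT}=\sum_iC(i)$, so
$$\mathrm{Reg}=\sum_i(C(i)-Y_i)\ge0,$$
with both sums over stocked products.

The policy may depend on the inventories. It suffices to bound its regret on average over them. Indeed, if every inventory vector had a policy beating the bound, combining these policies would beat it on average. We may assume $L+1\le\ell$, since otherwise the claimed bound is nonpositive.

**Blocks.** The selling periods split into $m\le L+1$ blocks of constant assortment. Define the *weight* of a block as the sum of $\varphi(0,S_t)$ over its periods. Sort the weights as $w_1\le\dots\le w_m$, and let $\Sigma$ be the set of their subset sums. Call a block *short* if its weight is at most $32s$.

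Let $e_i\in\Sigma$ be the total weight of the blocks that offer $i$. Since $\varphi(i,S)=\varphi(0,S)$ for $i\in S$, the difference $Y_i-e_i$ is the final value of a martingale. It satisfies
$$\mathbb E\,e_i=\mathbb E\,Y_i,\qquad \mathbb E(Y_i-e_i)^2\le\mathbb E\,Y_i.$$

**Four events.** Each of the following has probability at least $7/8$.

*(E1) The ladder products satisfy $\sum_{i\le n}|Y_i-e_i|\le8\sqrt{nT}$.* By Cauchy–Schwarz, this sum has mean at most $\sqrt{nT}$. Apply Markov's inequality.

*(E2) At most $n/4$ fine products have $e_i>32s$.* Each has $\mathbb E\,e_i\le s$, so the expected number of such products is at most $n/32$.

*(E3) Customers read at most $8nT$ fine symbols of the stream.* They never read beyond the $T$-th zero, and the expected number of fine symbols before it is $nT$.

For the fourth event, take $0\le p\le\ell$ and $p$ intervals, possibly empty, in the sequence of the first $8nT$ fine symbols. A fine product $i$ has a count in each interval. Say that $i$ is *hit* if some subset sum $\sigma$ of these $p$ counts satisfies
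$$0\le C(i)-\sigma<\lfloor s2^{-p}/4\rfloor.$$

*(E4) For every such $p$ and every choice of intervals, at most $n/2$ fine products are hit.* Condition on the stream and fix the intervals. The products are hit independently, each with probability at most $1/4$. Hoeffding's inequality and a union bound show that (E4) fails with probability at most
$$(\ell+1)(8nT+1)^{2\ell}e^{-n/8}.$$
This is at most $1/8$, because $M\ge c'\ell^2$. Since the union bound covers all intervals, (E4) applies to adaptively chosen blocks.

All four events hold together with probability at least $1/2$. Assume that they do.

**Case 1: for some $x\in[s,B/(16\ell)]$, the set $\Sigma$ misses the open interval $(x,(1+1/\ell)x)$.**

The real numbers $i$ for which $B/i$ lies in the middle third of this interval form an interval of length at least $B/(8\ell x)\ge2$. It contains at least $B/(16\ell x)$ positive integers. All of them are at most $B/s\le n$, so they index ladder products.

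Each of these products has $|B/i-e_i|\ge x/(3\ell)$, because $e_i\in\Sigma$. By (E1),
$$\mathrm{Reg}\ge\sum_{i\le n}|C(i)-Y_i|\ge\frac B{48\ell^2}-n-8\sqrt{nT}\ge\frac B{100\ell^2}.$$
The last step uses $M\le T/(c'\ell^6)$.

**Case 2: there is no such $x$.**

Let $p$ be the number of short blocks, and let $U_j=\max\{s,\ w_1+\dots+w_j\}$ for $0\le j\le m$. Then $U_p\le32\ell s$.

Suppose $U_j\le B/(16\ell)$. Then some subset sum lies in $(U_j,(1+1/\ell)U_j)$, and it must use a weight with index above $j$. Hence $j<m$ and $w_{j+1}\le(1+1/\ell)U_j$, so $U_{j+1}\le(2+1/\ell)U_j$.

Apply this repeatedly from $j=p$ until $U_j$ first exceeds $B/(16\ell)$. We obtain
$$\frac B{16\ell}\le(2+1/\ell)^{m-p}\cdot32\ell s\le64\ell s\,2^{L+1-p}.$$
Thus $s2^{-p}\ge2^{-L}B/(2048\ell^2)$.

By (E3), the short blocks determine $p$ intervals to which (E4) applies. By (E2) and (E4), at least $n/4$ fine products have $e_i\le32s$ and are not hit. Such a product is offered only in short blocks, so $Y_i$ is a subset sum of its counts in these intervals. As $Y_i\le C(i)$, it has $C(i)-Y_i\ge\lfloor s2^{-p}/4\rfloor$. Therefore
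$$\mathrm{Reg}\ge\frac n4\Big(\frac{2^{-L}B}{8192\,\ell^2}-1\Big).$$

With probability at least $1/2$, one of the two bounds holds, and the regret is always nonnegative. Substituting $B=T/(8\ell)$ and $M/3\le n\le M$ proves the theorem. ∎

### C.2 Proof of Theorem 4

Take $d$ stocked products, each with weight $1/d$ and inventory $C=\lfloor T/(2d)\rfloor$. Lemma 1 with $z=dC$ gives $\mathrm{OPT}=dC$. Put $s=\lceil\sqrt{dT}\rceil$ and $n=T-dC+s$. Let $\xi_i$ count the symbol $i$ before the $n$-th zero of the stream.

If at least $n$ customers buy nothing, the revenue is at most $T-n=dC-s$. Otherwise, $Y_i\le\min\{C,\xi_i\}$ for every stocked product. In both cases,
$$\mathrm{Reg}\ge\frac sd\cdot\#\{i\le d:\ \xi_i\le C-s/d\}.$$

Each $\xi_i$ is a sum of $n\ge T/2$ i.i.d. geometric variables. These have mean $1/d$, variance at least $1/d$, and third absolute central moment $O(1/d)$. Also $\mathbb E\,\xi_i\le C+2+s/d$. So the threshold $C-s/d$ lies at most $6\sqrt{T/d}$ below the mean, which is at most nine standard deviations.

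With $\Phi$ the standard normal distribution function, the Berry–Esseen theorem gives
$$\mathbb P(\xi_i\le C-s/d)\ge\Phi(-9)-O\big(\sqrt{d/T}\big)\ge\Phi(-9)/2$$
when $c'$ is large. Hence $\mathbb E\,\mathrm{Reg}\ge s\,\Phi(-9)/2$. ∎

### C.3 Proof of Theorem 6

One *premium* product has revenue $1$ and uses no resource. Each of the $K$ *basic* products has revenue $2/9$ and its own inventory of $5T/(12K)$ units. The first segment gives weight $0$ to the premium product and weight $1$ to each basic product. The second segment gives weight $1$ to every product.

An assortment without the premium product earns at most $2/9$ per period. With the premium product and $b$ basic products, the expected revenue is
$$\frac29+\frac1{18}\cdot\frac{3b+1}{(b+1)(b+2)}.$$
The last fraction equals $2/3$ at $b=1$, and is at most $7/12$ at every other integer $b\ge0$.

Call an assortment *best* if it consists of the premium product and exactly one basic product. A best assortment earns $7/27$, and every other assortment earns at least $1/216$ less. A best assortment sells its basic product with probability $5/12$. The uniform mixture of the $K$ best assortments is therefore feasible, and $\mathrm{OPT}=7T/27$.

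On any sample path, a policy uses at most $L+1\le K/2$ best assortments. While offering them, it sells at most $5T/24$ basic units. So the expected number of periods with a best assortment is at most $T/2$. Every other period, including those after selling ends, loses at least $1/216$ in expectation. Hence $\mathbb E\,\mathrm{Reg}\ge T/432$. ∎
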